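# The convex hull of the sort constraint for stochastic programming with quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convex hull of the constraint $y=\operatorname{sort}(x)$ when each of the $n$ variables has its own bounds. This one polytope gives the convex envelope of every weighted sum of quantiles.

We give an exact linear formulation of size $O(n^3)$ whenever no two of the intervals cross, and in particular for all bounds $0\le x\le u$. Optimizing over it takes one minimum cut. For arbitrary bounds, the same model is valid and is at least as strong as the exact convex hull for intervals 14 times wider.

We also prove that a compact exact formulation cannot exist in general. Some boxes require $2^{\Omega(n/\log n)}$ inequalities, and optimization is strongly NP-hard even when all intervals have the same width.

## 1 Introduction

Planners often judge a decision by ranking its outcomes over a set of equally likely scenarios. The value-at-risk is one entry of the ranked list. Trimmed means, interquantile ranges and distortion risk measures are weighted sums of its entries. These objectives are usually non-convex, and a mixed-integer solver needs good convex relaxations to handle them.

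For a maintenance scheduling problem, Gouvine [1] derived two families of valid inequalities for a single quantile, the first of them on a box $0\le x\le u$. He suggested that stronger inequalities should exist, and proposed to apply his to the sort constraint of constraint programming [2], which defines all the quantiles at once. We ask for the strongest possible relaxation of that constraint: its convex hull.

The hull is known when all variables have the same bounds. It is then described by majorization, as a case of the theorem of Kim, Tawarmalani and Richard on permutation-invariant sets [3], and can be written compactly with sorting networks [4, 5]. Unequal bounds destroy the symmetry that these results use. In that setting, there are exact formulations for the maximum [6], and valid inequalities for quantiles and ordered weighted averages [1, 7, 8]. In constraint programming, bound consistency for sort takes polynomial time [9], while feasibility is NP-hard if the domains have holes [10]. To our knowledge, neither a polynomial-size hull for $0\le x\le u$ nor a hardness result for interval domains was known.

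We define the problem in Section 2 and give a linear model of insertion sort in Section 3. In Section 4, we prove that this model is the convex hull when no two intervals cross, and that it loses at most a constant factor in the width of the intervals otherwise. Section 5 derives optimization and separation algorithms. Finally, Section 6 shows that crossing intervals make the exact problem hard, for algorithms and for linear formulations alike.

Several ingredients are classical: the interlacing patterns of Gelfand and Tsetlin [11], their relation to majorization [12], the integrality of order polytopes [13], and the idea of relaxing a sorting algorithm [4]. Our contribution on the positive side is to encode the individual bounds as order constraints, and to choose the order of insertion so that the relaxation respects them.

## 2 Problem statement

Let $Q_k(x)$ be the $k^{\text{th}}$ largest component of $x\in\mathbb R^n$, and let $\operatorname{sort}(x)=(Q_1(x),\dots,Q_n(x))$. In a stochastic program, $x_i$ is the risk in scenario $i$. Given a box $B=I_1\times\dots\times I_n$ with $I_i=[l_i,u_i]$, we want to describe

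$$\mathcal S(B)=\operatorname{conv}\{(x,\operatorname{sort}(x)) : x\in B\}.$$

For any weights $w$, the convex envelope of $w\cdot\operatorname{sort}(x)$ on $B$ is $\min\{w\cdot y:(x,y)\in\mathcal S(B)\}$.

A *formulation* of a set is a linear system, possibly with extra variables, that projects onto it. Its *size* is its number of constraints. Two intervals *cross* if $l_i<l_j<u_i<u_j$. A box is *non-crossing* if no two of its intervals cross, as is the case when all lower bounds are equal. We write $\alpha B$ for the box obtained by dilating each interval by a factor $\alpha$ around its own midpoint.

Adding the bounds to the description of the symmetric case is not sufficient. On $[0,2]\times[0,1]$, take $x=(1,1)$ and $y=(2,0)$. Then $x$ is in the box, $y$ is an attainable sorted vector, and $y$ majorizes $x$. Yet $(x,y)\notin\mathcal S(B)$, because $y_1=2$ forces $x_1=2$.

Fix a grid $\theta_0<\dots<\theta_T$ that contains all the bounds; $T<2n$ is enough. For $1\le t\le T$, let

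$$\Delta_t=\theta_t-\theta_{t-1},\qquad \varphi_t(r)=\min\left(1,\max\left(0,\frac{r-\theta_{t-1}}{\Delta_t}\right)\right).$$

Every $r\in[\theta_0,\theta_T]$ satisfies $r=\theta_0+\sum_t\Delta_t\varphi_t(r)$.

**Property 2.1.** $\mathcal S(B)$ is the convex hull of the points $(x,\operatorname{sort}(x))$ for which $x\in B$ has all its components on the grid.

*Proof.* For $\tau\in(0,1]$, let $R_\tau(r)=\theta_0+\sum_t\Delta_t\mathbf 1[\varphi_t(r)\ge\tau]$. This map is non-decreasing, takes its values on the grid and fixes the grid points. Applied to each component, it therefore preserves $B$ and commutes with sort. As $\int_0^1R_\tau(r)\,d\tau=r$, the point $(x,\operatorname{sort}(x))$ is the average of the points $(R_\tau x,\operatorname{sort}(R_\tau x))$. ∎

## 3 Linear programming model

We insert the variables one at a time into a sorted list. For $1\le k\le s\le n$, the variable $\lambda^s_k$ represents the $k^{\text{th}}$ largest of $x_1,\dots,x_s$. For $1\le t\le T$, the variable $z^s_{kt}$ represents $\varphi_t(\lambda^s_k)$. We use the constants $z^s_{0t}=1$ and $z^s_{s+1,t}=0$ for $s\ge0$. All variables are continuous.

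$$
\begin{aligned}
&z^s_{k,t+1}\le z^s_{kt} &&\text{if } t<T &&(1)\\
&z^{s-1}_{kt}\le z^s_{kt}\le z^{s-1}_{k-1,t} && &&(2)\\
&z^s_{kt}=z^{s-1}_{kt} &&\text{if }\theta_t>u_s &&(3)\\
&z^s_{kt}=z^{s-1}_{k-1,t} &&\text{if }\theta_t\le l_s &&(4)\\
&\lambda^s_k=\theta_0+\textstyle\sum_t\Delta_tz^s_{kt} && &&(5)\\
&x_1+\dots+x_s=\lambda^s_1+\dots+\lambda^s_s,\qquad y=\lambda^n && &&(6)
\end{aligned}
$$

Constraint (2) says that consecutive lists interlace. Constraints (3) and (4) say that inserting $x_s$ does not alter the values outside $I_s$. The model has size $O(n^2(T+1))$, which is $O(n^3)$ for the smallest grid. We denote by $\mathcal R$ its projection onto $(x,y)$. It depends on the order of the variables.

The model is valid in every order. Given $x\in B$, set $z^s_{kt}=\varphi_t(Q_k(x_1,\dots,x_s))$. Then (1), (5) and (6) hold with $\lambda^s=\operatorname{sort}(x_1,\dots,x_s)$. Moreover, $(z^s_{kt})_k$ is the sorted list of $\varphi_t(x_1),\dots,\varphi_t(x_s)$, which gives (2). If $\theta_t>u_s$, the new element of this list is $0$ and goes last, which gives (3). If $\theta_t\le l_s$, it is $1$ and goes first, which gives (4). Hence $\mathcal S(B)\subseteq\mathcal R$.

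## 4 Polyhedral analysis

A solution of the model need not be a run of insertion sort, even if $z$ is binary. On $[0,2]\times[1,3]$, the lists $\lambda^1=(2)$ and $\lambda^2=(3,1)$ are feasible and give $x=(2,2)$. This vector is the average of $(1,3)$ and $(3,1)$. In the second of them, the first variable has moved out of its own interval into the interval of a later variable.

We show that this is the only defect of the model. Let $J_i^i=I_i$ and, for $s>i$,

$$J_i^s=\begin{cases}J_i^{s-1}\cup I_s&\text{if }J_i^{s-1}\text{ meets the open interval }(l_s,u_s),\\ J_i^{s-1}&\text{otherwise.}\end{cases}$$

We call the interval $J_i=J_i^n$ the *reach* of variable $i$.

**Property 4.1.** For every solution of (1)–(6), the pair $(x,z^n)$ is a convex combination of points $\big(v,(\varphi_t(Q_k(v)))_{k,t}\big)$ with $v\in J_1\times\dots\times J_n$. In particular,

$$\mathcal S(B)\subseteq\mathcal R\subseteq\mathcal S(J_1\times\dots\times J_n).$$

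*Proof.* **Reduction to binary solutions.** By (2) and induction on $s$, all entries of $z$ lie in $[0,1]$. Constraints (1)–(4) only compare variables with each other or with the constants $0$ and $1$. The binary vector $\mathbf 1[z\ge\tau]$ thus satisfies them for every $\tau\in(0,1]$, and $z$ is the average of these vectors. Since $x$ is an affine function of $z$, we may assume that $z$ is binary.

By (1), each $\lambda^s_k$ is then a grid point, and $z^s_{kt}=\mathbf 1[\lambda^s_k\ge\theta_t]=\varphi_t(\lambda^s_k)$. Set $\lambda^{s-1}_0=\theta_T$ and $\lambda^{s-1}_s=\theta_0$, in agreement with the constants of the model. For $1\le k\le s$, we have

$$\lambda^{s-1}_k\le\lambda^s_k\le\lambda^{s-1}_{k-1},\qquad \min(\lambda^{s-1}_{k-1},l_s)\le\lambda^s_k\le\max(\lambda^{s-1}_k,u_s).\tag{7}$$

The first pair of inequalities follows from (2), and shows that every list $\lambda^s$ is sorted. The third inequality follows from (4) at the grid point $\min(\lambda^{s-1}_{k-1},l_s)$, and is trivial if this point is $\theta_0$. The fourth follows from (3) at the grid point $\lambda^s_k$ when this point exceeds $u_s$.

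**One insertion.** Fix $s$. Suppose that $\lambda^{s-1}$ has $q$ entries greater than or equal to $u_s$, followed by $p$ entries $\mu_1\ge\dots\ge\mu_p$ in $(l_s,u_s)$. Its remaining entries are at most $l_s$. By (7):

- for $k\le q$, we have $\lambda^s_k=\lambda^{s-1}_k$;
- for $k\ge q+p+2$, we have $\lambda^s_k=\lambda^{s-1}_{k-1}$;
- the $p+1$ other entries $\nu_j=\lambda^s_{q+j}$ lie in $I_s$ and satisfy $\nu_j\ge\mu_j\ge\nu_{j+1}$.

The insertion therefore replaces $\mu$ by $\nu$ and keeps all other values. By (6), $x_s=\sum_j\nu_j-\sum_j\mu_j$.

Let $\Pi(\nu)$ be the convex hull of the permutations of $\nu$. We check the classical fact that

$$(\mu_1,\dots,\mu_p,x_s)\in\Pi(\nu).\tag{8}$$

Set $e_1=\nu_1$ and $e_{j+1}=e_j+\nu_{j+1}-\mu_j$, so that $e_{p+1}=x_s$. By induction $e_j\ge\nu_j$, and hence $e_j\ge\mu_j\ge\nu_{j+1}$. The pair $(\mu_j,e_{j+1})$ thus lies on the segment between $(e_j,\nu_{j+1})$ and $(\nu_{j+1},e_j)$. Starting from $\nu$, replace $(e_j,\nu_{j+1})$ by $(\mu_j,e_{j+1})$ for $j=1,\dots,p$. Each step stays in $\Pi(\nu)$, which is convex and invariant under permutations. This proves (8).

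**Induction.** We claim that $(x_1,\dots,x_s)$ is a convex combination of permutations $v$ of $\lambda^s$ such that $v_i\in J_i^s$ for all $i\le s$. There is nothing to prove for $s=0$.

If the claim holds for $s-1$, then $(x_1,\dots,x_s)$ is a convex combination of vectors $(v,x_s)$, where $v$ is a permutation of $\lambda^{s-1}$ with $v_i\in J_i^{s-1}$. Fix such a $v$ and let

$$\mathcal P=\{i<s: l_s<v_i<u_s\}.$$

The entries of $v$ indexed by $\mathcal P$ are a permutation of $\mu$. By (8), $(v,x_s)$ is a convex combination of vectors that carry a permutation of $\nu$ on $\mathcal P\cup\{s\}$ and agree with $v$ elsewhere. All of them are permutations of $\lambda^s$.

For $i\in\mathcal P$, the point $v_i$ belongs to both $J_i^{s-1}$ and $(l_s,u_s)$, so $I_s\subseteq J_i^s$. Also $J_s^s=I_s$. Since the entries of $\nu$ lie in $I_s$, the claim holds for $s$. The case $s=n$ is the statement. ∎

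It remains to choose an order in which the reaches are small.

**Property 4.2 (exact hull).** If $B$ is non-crossing and the variables are ordered by non-increasing width, then $\mathcal R=\mathcal S(B)$. Thus $\mathcal S(B)$ has a formulation of size $O(n^3)$.

For $0\le x\le u$, we order the variables so that $u_1\ge\dots\ge u_n$. With $\theta_0=0$, constraint (4) disappears.

*Proof.* Let $s>i$ and suppose that $I_i$ meets $(l_s,u_s)$. The interval $I_s$ is no wider than $I_i$ and does not cross it, so $I_s\subseteq I_i$. Hence $J_i=I_i$ for all $i$, and Property 4.1 applies. ∎

Because Property 4.1 keeps track of $z^n$, it gives two further exact descriptions on non-crossing boxes.

First, let $g_1,\dots,g_n$ be continuous piecewise linear functions, and include their breakpoints in the grid. Then

$$g_k(Q_k(x))=g_k(\theta_0)+\sum_t\big(g_k(\theta_t)-g_k(\theta_{t-1})\big)\varphi_t(Q_k(x)).$$

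The model thus gives the convex hull of the graph of $\sum_kg_k(Q_k(x))$. This covers rank-dependent utility with any probability weighting and any piecewise linear utility.

Second, the conditions $Q_k(x)\ge\theta_t$ and $Q_k(x)\le\theta_{t-1}$ correspond to $z^n_{kt}=1$ and $z^n_{kt}=0$. These equations define faces, so the description stays exact when they are added. This covers bounds on $y$, and so value-at-risk constraints at any number of levels.

Every valid linear inequality for a quantile on a non-crossing box is implied by the model, and some of them are missing from the family of [1, Property 4.1]. For $l=0$ and $u=(1,2,2)$, one example is

$$3\,Q_2(x)\ge2x_1+x_2+x_3-2.$$

Indeed, at least two components are at most $r=Q_2(x)$, so the right-hand side is at most $2r$ or $3r$, according to which two they are. At $x=(1,\frac14,\frac14)$, this inequality gives $\frac16$, while that family gives at most $\frac18$.

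When intervals cross, a variable could drift arbitrarily far along a chain of overlapping intervals. The following order prevents this.

**Property 4.3 (arbitrary bounds).** For every box $B$, there is an explicit order of the variables for which

$$\mathcal S(B)\subseteq\mathcal R\subseteq\mathcal S(14B).$$

The loss on each variable is proportional to its own width. It does not depend on $n$ or on the other widths.

*Proof.* Put the intervals of width zero last. They enlarge no reach, and their own reach is a point.

For an interval of width $d_i>0$ and midpoint $m_i$, let $h_i$ be the integer power of two with $h_i/2<d_i\le h_i$, and let $j_i$ be an integer nearest to $m_i/h_i$. Then

$$I_i\subseteq W_i=[(j_i-1)h_i,\,(j_i+1)h_i].$$

The *class* of $i$ consists of $h_i$ and the parity of $j_i$. Order the variables by decreasing $h_i$ and, for equal $h_i$, put the odd class first.

The possible windows $W$ of one class tile the real line. Their endpoints are the even multiples of $h$ for the class $(h,\text{odd})$, and the odd multiples of $h$ for the class $(h,\text{even})$. Suppose that the current reach of $i$ lies in an interval $K$ that is a union of windows of some class. If $s$ is in this class and $(l_s,u_s)$ meets $K$, then $I_s\subseteq W_s\subseteq K$. The reach therefore stays in $K$ while this class is inserted.

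Start with $K=W_i$ and go through the following classes, including empty ones. To pass from $(h,\text{odd})$ to $(h,\text{even})$, extend $K$ by $h$ on each side. To pass from $(h,\text{even})$ to $(h/2,\text{odd})$, no extension is needed, as the endpoints of $K$ are multiples of $h$. The total extension on each side is at most $h_i+h_i/2+\dots=2h_i$. Since $|m_i-j_ih_i|\le h_i/2$ and $h_i<2d_i$,

$$J_i\subseteq[(j_i-3)h_i,\,(j_i+3)h_i]\subseteq[m_i-7d_i,\,m_i+7d_i].$$

Property 4.1 concludes the proof. ∎

If the widths are comparable, a larger model obtained by enumeration brings the factor close to one.

**Property 4.4.** Suppose that the ratio of any two non-zero widths is at most $\rho$. For $0<\varepsilon\le1$, some polytope between $\mathcal S(B)$ and $\mathcal S((1+\varepsilon)B)$ has a formulation of size $(n+1)^{O(\varepsilon^{-2}\log(2\rho))}$.

*Proof.* Round each interval of width $d_i>0$ outward to multiples of the largest power of two not exceeding $\varepsilon d_i/2$. This gives a box $B'$ with $B\subseteq B'\subseteq(1+\varepsilon)B$. There are $O(\log(2\rho))$ step sizes, and each rounded interval is $O(1/\varepsilon)$ steps long. Any point therefore lies in at most $\omega=O(\varepsilon^{-2}\log(2\rho))$ distinct intervals of $B'$.

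Group the variables with identical intervals into blocks, and take the smallest grid for $B'$. A grid point that is sorted within each block is determined by the numbers $C_{bt}$ of variables of block $b$ that are at least $\theta_t$. For each $t$, the bounds fix all but at most $\omega$ of these numbers. The only other condition is $C_{b,t+1}\le C_{bt}$. Such points thus correspond to the paths of a layered graph with at most $(n+1)^\omega$ nodes per layer.

We have $y_k=\theta_0+\sum_t\Delta_t\mathbf 1[\sum_bC_{bt}\ge k]$, and a similar formula for each sorted block. These are affine in the incidence vector of the path, so the unit flow polytope describes the convex hull of the blockwise sorted points.

By [3, Theorem 2.4], if a set is invariant under permutations within blocks, its convex hull is obtained from the convex hull of its blockwise sorted part by replacing each block by any vector that it majorizes. This takes $O(n^2)$ more linear constraints [3, Theorem 2.2]. By Property 2.1, the result is a formulation of $\mathcal S(B')$. ∎

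## 5 Constraint generation method

The variables $z$ need not appear in the master problem. In the original space, $\mathcal R$ is described by the inequalities

$$c\cdot x+w\cdot y\ge\gamma(c,w),\qquad \gamma(c,w)=\min_{(x',y')\in\mathcal R}(c\cdot x'+w\cdot y').\tag{9}$$

To separate a point $(\tilde x,\tilde y)$, we fix it in (6) and solve the remaining linear system. If it is infeasible, a Farkas certificate gives a violated inequality, in polynomial time for rational data. The best right-hand side for given coefficients can be computed combinatorially.

**Property 5.1.** The value $\gamma(c,w)$ is given by one minimum cut in a graph with $O(n^3)$ nodes and arcs. From this cut, Algorithm 1 finds $v\in J_1\times\dots\times J_n$ with $c\cdot v+w\cdot\operatorname{sort}(v)\le\gamma(c,w)$.

With the order of Property 4.2, $v$ is a global minimizer on a non-crossing box, whatever the signs of the weights. With the order of Property 4.3, $v$ lies in $14B$ and is at least as good as every point of $B$.

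> **Algorithm 1.** Recovery of a point from a binary solution
>
> For $s=1,\dots,n$:
> 1. Let $\mathcal P=\{i<s: l_s<v_i<u_s\}$ and $q=|\{i<s:v_i\ge u_s\}|$.
> 2. Let $\nu=(\lambda^s_{q+1},\dots,\lambda^s_{q+|\mathcal P|+1})$.
> 3. Assign the entries of $\nu$ to the variables $v_i$, $i\in\mathcal P\cup\{s\}$, giving larger entries to smaller $c_i$.
>
> Return $v$.

*Proof.* The objective is affine in $z$. As seen in the proof of Property 4.1, it has a binary minimizer. For binary variables, (1)–(4) are implications and fixed values. This is a closure problem, which reduces to a minimum cut with one node per variable and one arc per implication, in addition to source and sink arcs [14].

Algorithm 1 follows the induction of Property 4.1, and selects the cheapest vector of the convex combination at each step. It thus maintains $\sum_{i\le s}c_iv_i\le\sum_{i\le s}c_ix_i$, and ends with $\operatorname{sort}(v)=y$. ∎

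## 6 Complexity results

Two intervals have disjoint interiors, are nested, or cross. Excluding crossings gave a compact exact formulation. We now show that excluding disjointness, or strict nesting, does not.

We use the stable set polytope $\operatorname{STAB}(G)$, the convex hull of the indicator vectors of the stable sets of a graph $G$. Finding a maximum stable set is NP-hard. Moreover, Göös, Jain and Watson [15] give a family of bounded-degree graphs on $N$ vertices for which every formulation of $\operatorname{STAB}(G)$ has $2^{\Omega(N/\log N)}$ inequalities. Isolated vertices can be discarded in both statements. Taking a face or an affine image does not increase the number of inequalities needed.

By Property 2.1, if the bounds are integers, every face of $\mathcal S(B)$ is generated by points $(x,\operatorname{sort}(x))$ with $x\in B\cap\mathbb Z^n$. We call them *integer points*.

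**Property 6.1.** Minimizing $c\cdot x+w\cdot\operatorname{sort}(x)$ over a box that contains the origin is strongly NP-hard. For infinitely many $n$, there is such a box for which every formulation of $\mathcal S(B)$ has size $2^{\Omega(n/\log n)}$.

The exponent is optimal up to the logarithm. The chains of sets $\{i:x_i\ge\theta_t\}$ are the paths of a layered graph, which always gives a formulation of size $2^{O(n)}$.

*Proof.* Take integer bounds, integers $a_k$ and $b_k\in\{a_k,a_k+1\}$, and a set $\mathcal K\subseteq\{1,\dots,n-1\}$. For $y=\operatorname{sort}(x)$, consider

$$\Phi=\sum_i(x_i-l_i)(u_i-x_i)+\sum_k(y_k-a_k)(y_k-b_k)+\sum_{k\in\mathcal K}(y_k-y_{k+1}).\tag{10}$$

Since $\sum_ix_i^2=\sum_ky_k^2$, the quadratic terms cancel, and $\Phi$ is an affine function of $(x,y)$. At an integer point, every term of (10) is a non-negative integer. Hence $\Phi\ge0$ is valid for $\mathcal S(B)$. The face $\Phi=0$ is generated by the integer points where

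$$x_i\in\{l_i,u_i\},\qquad y_k\in\{a_k,b_k\},\qquad y_k=y_{k+1}\ \ (k\in\mathcal K).$$

Let $G$ have vertices $v=1,\dots,N$, none isolated, and edges $e=1,\dots,m$. For each edge $e$ and each of its ends $v$, create two variables

$$x_{ve}\in[-2v,\,2e+1],\qquad x'_{ve}\in[-2v+1,\,2e].$$

Then $n=4m$ and the box contains the origin. We choose $a$, $b$ and $\mathcal K$ to impose the following conditions on the entries of $y$, from the largest to the smallest:

- for $e=m,\dots,1$, one entry in $\{2e,2e+1\}$, followed by one entry equal to $2e$;
- for $v=1,\dots,N$, a group of $\deg v$ equal entries in $\{-2v,-2v+1\}$.

Consider an integer point of this face. Only the $\deg v$ variables $x_{ve}$ can equal $-2v$, and only the $\deg v$ variables $x'_{ve}$ can equal $-2v+1$. Each vertex is therefore in one of two states, on all its edges at once:

$$\text{unselected: } (x_{ve},x'_{ve})=(-2v,\,2e),\qquad \text{selected: } (x_{ve},x'_{ve})=(2e+1,\,-2v+1).$$

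Each end of an edge $e$ contributes one value in $\{2e,2e+1\}$, equal to $2e+1$ exactly when it is selected. The condition for $e$ says that its ends are not both selected. Conversely, every stable set gives an integer point of the face in this way. The indicator of $v$ is an affine function of any one $x_{ve}$. The face thus maps onto $\operatorname{STAB}(G)$. For the graphs of [15], $n=O(N)$, and the lower bound follows.

On the face, the indicator of $v$ also equals $y_{k(v)}+2v$, where $k(v)$ is a rank in the group of $v$. Now minimize

$$\Lambda\Phi-\sum_v(y_{k(v)}+2v),\qquad \Lambda=N(2N+2m+1)+1.$$

This objective is positive at the integer points outside the face. Its minimum is thus the opposite of the size of a maximum stable set. All its coefficients, and all the bounds, are polynomially bounded integers. ∎

The lower bound already holds for the envelope of a single risk measure. Write $\Phi=c\cdot x+w\cdot y-\gamma$. After adding a multiple of $\sum_ky_k-\sum_ix_i=0$ and scaling, we may assume that $w\ge0$ and $\sum_kw_k=1$. In the convex hull of $\{(x,\eta):x\in B,\ \eta\ge w\cdot\operatorname{sort}(x)\}$, the face $c\cdot x+\eta=\gamma$ still maps onto $\operatorname{STAB}(G)$.

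**Property 6.2.** If all intervals have the same width, the minimization problem remains strongly NP-hard, and $\mathcal S(B)$ can require formulations of size $2^{n^{\Omega(1)}}$.

*Proof.* **Constraints on counts.** Take $M$ *main* variables whose intervals have integer endpoints, have width $W$ and lie in $[0,T]$. For each $t=0,\dots,T$, add $M$ variables with interval $[t,t+W]$. Restrict to the face where all the added variables are at their lower bounds.

At an integer point of this face, let $C_t$ be the number of main variables that are at least $t$. For $0\le t\le T+1$, exactly $M(T-t+1)+C_t$ variables are at least $t$, and $0\le C_t\le M$. Consequently,

$$y_{M(T-t+1)+j}=t-1+\mathbf 1[C_t\ge j],\qquad 1\le t\le T,\ \ 1\le j\le M.$$

On these points, every function of a single $C_t$ is thus affine in $y$. So is $\sum_{\text{main}}x_i^2=\sum_{t=1}^T(2t-1)C_t$. For any sets $D_t$, the non-negative quantity

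$$\Psi=\sum_{\text{main}}(x_i-l_i)(u_i-x_i)+\sum_{t=1}^T\mathbf 1[C_t\notin D_t]$$

is then affine in $(x,y)$. It defines a smaller face, generated by the integer points where each main variable is at a bound and $C_t\in D_t$ for all $t$.

We use $\kappa_t$ main variables with interval $[t-1,t-1+W]$, and let $f_t\in\{0,\dots,\kappa_t\}$ count those at their upper bound. Up to an additive constant, $C_t$ equals

$$L_t=f_{t-W+1}+\dots+f_t.$$

We can therefore restrict each $L_t$ to an arbitrary set. Note that $L_t-L_{t-1}=f_t-f_{t-W}$.

**Encoding a graph.** Let $G$ have vertices $1,\dots,N$. Add a dummy vertex $N+1$ adjacent to all others, and let $m$ be the new number of edges. Set

$$\sigma_j=N+1-j\ \ (1\le j\le N+1),\qquad H=\textstyle\sum_j\sigma_j,\qquad W=N+2,\qquad T=(2m+2)W.$$

Arrange the positions $t=rW+j$ in rows $r=0,\dots,2m$ and columns $j=1,\dots,W$. There are no main variables at later positions.

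- In the even rows, $\kappa_t=\sigma_j$ in column $j\le N+1$, and $\kappa_t=H$ in the last column.
- If edge $e$ joins $v<v'$, row $2e-1$ has the same capacities, except for $0$ in column $v$ and $\sigma_v$ in column $v'$.
- We require $L_W=H$. In rows $2e-1$ and $2e$, we require $L_t\equiv H\pmod{\sigma_v}$ in columns $v,\dots,v'-1$, and $L_t=H$ in the other columns.

The remaining $L_t$ are free. The condition on the last column says that every row has sum $H$.

Let $f,f',f''$ be rows $2e-2$, $2e-1$ and $2e$ of a feasible solution. They agree outside columns $v,\dots,v'$, since there $L_t=L_{t-1}=H$. In a column $j$ with $v<j<v'$, consecutive rows differ by a multiple of $\sigma_v$ and by at most $\sigma_j<\sigma_v$, so they agree as well. In column $v$, we have $f'_v=0$, so the congruences give $f_v,f''_v\in\{0,\sigma_v\}$. The row sums then give

$$f_v+f_{v'}=f'_{v'}=f''_v+f''_{v'}\le\sigma_v.$$

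Hence $f_v$ and $f_{v'}$ are not both positive. As $f_{v'}$ and $f''_{v'}$ are smaller than $\sigma_v$, uniqueness of Euclidean division gives $f''=f$.

All even rows are therefore equal. The dummy edges force $f_v\in\{0,\sigma_v\}$ for every $v\le N$, and the vertices with $f_v>0$ form a stable set of $G$.

Conversely, take a stable set. In every even row, put $\sigma_v$ in the columns of its vertices, zero in the other vertex columns, and complete the sum to $H$ in the last column. Obtain row $2e-1$ by moving the entry of column $v$ to column $v'$. The capacities are respected. In rows $2e-1$ and $2e$, $L_t$ equals $H\mp f_v$ in columns $v,\dots,v'-1$ and $H$ elsewhere, so this solution is feasible.

The indicator of $v$ is $(x_i-l_i)/W$ for any main variable $i$ in row $0$ and column $v$. The face thus maps onto $\operatorname{STAB}(G)$. Since $n$ is polynomial in $N$, the lower bound follows.

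Finally, a maximum stable set is found by minimizing three affine functions in lexicographic order: the sum of the added variables, then $\Psi$, then $-W$ times the sum of the indicators. Their coefficients and their values at integer points are polynomially bounded integers. They can therefore be combined into one objective with polynomially bounded multipliers, which proves strong NP-hardness. ∎

## 7 Further work

The constant 14 has not been optimized. We do not know whether, for each fixed $\varepsilon>0$, a factor $1+\varepsilon$ can be achieved with polynomial size for all boxes. Property 4.4 gives this for comparable widths, and gives quasi-polynomial size when the ratio of widths is polynomial in $n$.

We have not tested the model numerically. Like any relaxation built on a box, it is only as good as the bounds on the risks, and the experiments of [1] show that these can be loose. When the risks are linear functions of other decisions, our inequalities remain valid, but they do not in general describe the convex hull in the space of those decisions. Combining them with bound tightening is a natural next step.

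## 8 Conclusion

We studied the convex hull of the sort constraint under individual bounds. For non-crossing intervals, including the usual bounds $0\le x\le u$, it has a formulation of cubic size. This formulation yields the exact convex envelope of every weighted sum of quantiles, and optimizing over it takes one minimum cut.

For general bounds, exact optimization is NP-hard and exact formulations can require almost exponential size. The cubic model remains valid in that case, and loses no more than a constant factor in the width of each interval.
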